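Claude

*Autonomous unpublished manuscript*

УДК 519.85

# Exact complexity of switching subgradient methods for problems with a sharp minimum when evaluation stops at the first violated constraint

**Abstract.** We study quasiconvex minimization with $m$ inequality constraints, a conditional sharp minimum and error bounds for the constraints. The constraints are checked in a fixed order, evaluation stops at the first one that exceeds $\varepsilon$, and the objective comes last. We prove that the dimension-independent oracle complexity is $(1+o(1))L_1\cdots L_{m+1}/(m+1)!$, where $L_j\asymp\ln(1/\varepsilon)$ is Polyak's iteration bound for the $j$-th sharpness constant. The switching scheme with a Polyak-type step attains this value, including the constant, and no randomized method does better. For one weakly convex constraint we also find the exact initial distance beyond which the complexity becomes exponential in the dimension.

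**Keywords:** switching subgradient method, Polyak step, sharp minimum, partially defined constraints, lower complexity bounds.

## 1. Introduction

Switching schemes for mathematical programming go back to Polyak [1]. A productive iteration follows a subgradient of the objective, and a nonproductive one follows a subgradient of a constraint. Puchinin, Korolkov, Stonyakin, Alkousa and Vyguzov [3] combined such schemes with the Polyak step [2] and obtained two algorithms for quasiconvex objectives. The first takes a productive step when the constraint holds to within $\varepsilon$, and converges linearly under an *$\varepsilon$-sharp minimum*. The second compares the constraint value with the objective gap, and converges linearly under the *conditional sharp minimum* of [4]. For several constraints, Remark 4 of [3] proposes working with the first violated one. The experiments in [3] show no noticeable difference between the two algorithms.

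The algorithms do, however, use different information. The first never evaluates the objective outside the $\varepsilon$-feasible set, and with the rule of Remark 4 it never looks past a violated constraint. This matters when a function can be computed only where the preceding requirements hold. In global optimization this mode of evaluation is called the index scheme [5]. The aim of this article is to determine **what it costs to stop at the first violated constraint**, and whether any method that does so can converge linearly under a conditional sharp minimum.

Without functional constraints, Wang [6] proved that Polyak's method is minimax optimal under error bounds among subgradient-span methods. The constrained Polyak-type methods of [7, 8] evaluate the objective at infeasible points. The method of Dadush, Hojny, Huiberts and Weltge [9] evaluates it only at feasible points. It has an upper bound of product form, polynomial in $1/\varepsilon$, and does not use sharpness. We know of no earlier lower bound for sharp problems that captures the cost of this restriction. Ours builds on the chain construction of Nemirovski and Yudin [10], on random rotations [11], and on the idea of inserting one chain into the links of another, known from minimax problems [12]. The new part is a tree of chains that preserves convexity and, asymptotically, every sharpness constant.

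The article has four main sections and a conclusion.

Section 2 describes the problem class and the oracle.

Section 3 shows that the first algorithm of [3] needs at most $(1+o(1))L_1\cdots L_{m+1}/(m+1)!$ steps.

Section 4 proves the matching lower bound for all randomized methods. One constraint already rules out linear convergence, and logarithmically many constraints force a complexity polynomial in $1/\varepsilon$.

Section 5 treats a weakly convex constraint. The same complexity holds below an explicit initial distance. Above that distance exponentially many calls are needed, even in cases where the second algorithm of [3] converges linearly.

## 2. Problem statement and basic facts

Consider the problem
$$
f(x)\to\min,\qquad x\in Q,\quad g_1(x)\le0,\ \dots,\ g_m(x)\le 0, \tag{1}
$$
where $Q\subset\mathbb R^n$ is closed and convex. The functions are defined on $\mathbb R^n$ and have a common Lipschitz constant in the Euclidean norm, normalized to $1$. Except in Section 5, they are quasiconvex. The solution set $X_*$ is nonempty, and the optimal value $f^*$ is known. Put
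$$
r=m+1,\qquad g_r=f-f^*,\qquad G_j=\{x\in Q:\ g_1(x)\le 0,\dots,g_j(x)\le0\},\qquad d_j(x)=\operatorname{dist}(x,G_j).
$$
Thus $G_1\supset\dots\supset G_r=X_*$. A point $x\in Q$ is an *$\varepsilon$-solution* if $g_j(x)\le\varepsilon$ for all $j\le r$. As in [3], $\nabla g_j(x)$ denotes a Clarke subgradient. For quasiconvex $g_j$ it is assumed nonzero where $g_j(x)>0$.

**Definition 1.** Problem (1) has a *nested sharp minimum* with constants $\alpha_1,\dots,\alpha_r\in(0,1)$ if
$$
\max\{0,g_1(x),\dots,g_j(x)\}\ge\alpha_jd_j(x)\qquad\text{for all }x\in Q,\ j\le r. \tag{2}
$$

For $j=r$ this is the conditional sharp minimum of [3, 4]. For $j<r$ it is the usual error bound for the first $j$ constraints. Some such bound is needed, since otherwise even finding an $\varepsilon$-feasible point takes order $\varepsilon^{-2}$ calls [10].

**Example 1.** If $Q$ is a polyhedron and all the functions are maxima of finitely many affine functions, then (2) holds by Hoffman's error bound.

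**Definition 2.** Let $\nu(x)$ be the least $j$ with $g_j(x)>\varepsilon$, or $r$ if there is none. At a point $x\in Q$, the *index oracle* returns $g_j(x)$ and $\nabla g_j(x)$ for all $j\le\nu(x)$.

A method is given $Q$, $f^*$, $\varepsilon$, the constants $\alpha_j$, a number $R>\varepsilon$, and a point $x_0\in Q$ with $d_r(x_0)\le R$. Let $\mathcal N(\varepsilon)$ be the least number of oracle calls with which some randomized method finds an $\varepsilon$-solution with probability at least $1/2$, on every such problem in every dimension. Write
$$
\Lambda=\ln\frac R\varepsilon,\qquad \lambda_j=-\frac12\ln(1-\alpha_j^2),\qquad L_j=\frac{\Lambda}{\lambda_j}.
$$

The following estimate is standard; compare Lemmas 1 and 2 of [3].

**Lemma 1.** *Let $g$ be quasiconvex and $1$-Lipschitz, let $x,z\in Q$ satisfy $g(x)>0\ge g(z)$, and let $v=\nabla g(x)\neq0$. Then $\langle v/\|v\|,x-z\rangle\ge g(x)$. For $h=g(x)/\|v\|$, the point $x^+=\operatorname{Pr}_Q(x-hv)$ satisfies*
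$$
\|x^+-z\|^2\le\|x-z\|^2-g(x)^2. \tag{3}
$$
*If $g$ is convex, (3) also holds for $h=g(x)/\|v\|^2$.*

*Proof.* Clarke subgradients of a Lipschitz quasiconvex function satisfy $\langle v,y-x\rangle\le0$ whenever $g(y)<g(x)$ [13]. Apply this to $y=z+tv/\|v\|$ and let $t\uparrow g(x)$. This gives the first claim, and (3) follows by expanding the square. In the convex case use $\langle v,x-z\rangle\ge g(x)$ and $\|v\|\le1$. ∎

Suppose that all functions can be evaluated everywhere and the step is taken for the largest $g_j(x)$, as in the second algorithm of [3]. Then (2) and (3) give $d_r(x^+)\le e^{-\lambda_r}d_r(x)$, so $\lceil L_r\rceil$ steps suffice. This is the benchmark for what follows.

We also use the spherical cap estimate [14, Lemma 2.2]. If $u$ is uniform on the unit sphere of a $k$-dimensional subspace and $\|x\|\le1$, then
$$
\mathbb P\big(|\langle u,x\rangle|\ge t\big)\le2e^{-kt^2/2}. \tag{4}
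$$

## 3. The switching scheme with a Polyak-type step for problems with a nested sharp minimum

For convex or weakly convex constraints, the following method is the first algorithm of [3] with exact $f^*$ and the first-violated-constraint rule. It uses neither $R$ nor the $\alpha_j$.

> **Algorithm 1.** Start from $x=x_0$. While $x$ is not an $\varepsilon$-solution:
>
> 1. Set $j=\nu(x)$ and $v=\nabla g_j(x)$.
> 2. If $g_j$ is a convex or weakly convex constraint, set $h=g_j(x)/\|v\|^2$. Otherwise set $h=g_j(x)/\|v\|$.
> 3. Replace $x$ by $\operatorname{Pr}_Q(x-hv)$.

In this section all functions are quasiconvex, and the first formula for $h$ is used only for constraints known to be convex.

**Theorem 1.** *Under (2), Algorithm 1 stops after at most*
$$
\frac{\big(\Lambda+2\sum_j\lambda_j\big)^r}{r!\,\lambda_1\cdots\lambda_r}
$$
*steps. At most $\lceil L_r\rceil$ of them are productive.*

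*Proof.* Keep a counter $k\in\mathbb Z_+^r$, initially zero. A step with index $j$ increases $k_j$ by one and resets $k_1,\dots,k_{j-1}$ to zero. We claim that at all times
$$
d_j(x)\le R\exp\Big(-\sum_{i\ge j}\lambda_ik_i\Big),\qquad j=1,\dots,r. \tag{5}
$$
This holds initially because $d_j\le d_r$. At a step with index $j$, the value $g_j(x)$ is the maximum in (2), so $g_j(x)\ge\alpha_jd_j(x)$. Inequality (3) holds for every $z\in G_j$. Since the sets are nested,
$$
d_j(x^+)\le e^{-\lambda_j}d_j(x),\qquad d_i(x^+)\le d_i(x)\ \ (i>j),\qquad d_i(x^+)\le d_j(x^+)\ \ (i<j).
$$
This proves (5).

Before that step, $\varepsilon<g_j(x)\le d_j(x)$, so $\sum_{i\ge j}\lambda_ik_i<\Lambda$. As $k_r$ is never reset, this bounds the number of productive steps. After the step, $\sum_i\lambda_ik_i<\Lambda+\lambda_j$.

The vector $(k_r,\dots,k_1)$ increases lexicographically, so the counters are distinct. The cubes $k+[0,1)^r$ are therefore disjoint. They lie in the simplex $\{t\ge0:\sum\lambda_it_i\le\Lambda+2\sum\lambda_i\}$, whose volume is the stated bound. ∎

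**Remark 1.** Theorem 1 of [3] gives a linear rate for this algorithm under a different hypothesis. An $\varepsilon$-sharp minimum requires $g(x)\ge\alpha\operatorname{dist}(x,X_*)$ whenever $g(x)>\varepsilon$. By continuity, the entire boundary of the $\varepsilon$-feasible set, relative to $Q$, then lies within $\varepsilon/\alpha$ of $X_*$. Condition (2) imposes no such restriction.

## 4. A matching lower bound for all methods that stop at the first violated constraint

By scaling we may take $R=1$. Fix an integer $K\ge1$ and $\eta\in(0,1/10]$ such that $b_j:=(1+5\eta)\alpha_j<1$ for all $j$. Put $q_j=\sqrt{1-b_j^2}$.

The coordinates of the hard problem will be the nodes of a tree. Raising a coordinate violates the constraints attached to its children, and this forces a method to explore the tree depth first.

**The tree.** The root $o$ has level $r+1$ and threshold $\theta_o=1$. For a node $p$ of level $j+1\ge2$, put $\gamma_p=\theta_p/(K+1)$. Its children have level $j$ and are indexed by $k=0,\dots,K-1$. The $k$-th child $w$ has parameters
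$$
a_w=\eta b_jq_j^k,\qquad \tau_w=(k+1)\gamma_p,\qquad \theta_w=a_w\gamma_p/2 .
$$
Delete all nodes with $\theta_w<4\varepsilon$, and assume that some node of level $1$ remains. The parent and the earlier siblings of a remaining node also remain. Every remaining node $w$ with parent $p$ satisfies
$$
a_w\gamma_p=2\theta_w\ge8\varepsilon,\qquad \gamma_p\le\tau_w\le\theta_p-\gamma_p. \tag{6}
$$
Number the non-root nodes $1,\dots,S$ in depth-first preorder, visiting children in increasing order of $k$.

**The functions.** For $\xi\in\mathbb R^S$, with the convention $\xi_o=1$, and for a node $w$ with parent $p$, put
$$
\ell_w(\xi)=a_w(\xi_p-\tau_w)-\xi_w,\qquad y_w=\max\{\ell_w(\xi),0\}.
$$
Let $V_j$ be the set of nodes of level $j$. Define $H_j\ge0$ by
$$
H_j(\xi)^2=b_j^2\sum_{i<j}\sum_{v\in V_i}y_v^2+\max_{w\in V_j}\Big(y_w^2+b_j^2\sum_{v\in V_j,\ v<w}y_v^2\Big). \tag{7}
$$
Let $U$ be an $n\times S$ matrix with orthonormal columns $U_1,\dots,U_S$. Take $Q$ to be the unit ball, $x_0=0$, and
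$$
g_j(x)=\frac{H_j(U^\top x)}{1+\eta}\quad(j\le r),\qquad f=g_r. \tag{8}
$$
The oracle returns subgradients of least norm.

**Lemma 2.** *The functions (8) are convex and $1$-Lipschitz and satisfy (2). Moreover, $f^*=0$, the point $x_0$ is feasible, and $d_r(x_0)\le1$.*

*Proof.* Write $\ell(\xi)=\ell(0)-(I-A)\xi$. Here $(A\xi)_w=a_w\xi_p$ if $p\ne o$, and $(A\xi)_w=0$ otherwise. Since $\sum_kb_j^2q_j^{2k}\le1$, we have $\|A\|\le\eta$.

Each $H_j$ is a maximum of weighted Euclidean seminorms of $y$, with weights at most $1$, and the $y_w$ are nonnegative and convex. Hence $H_j$ is convex and $(1+\eta)$-Lipschitz.

Let $y^{(j)}$ be $y$ with the entries above level $j$ replaced by zero. Taking the last $w\in V_j$ in (7) gives $H_j\ge b_j\|y^{(j)}\|$. Thus $G_j=Z_j\cap Q$, where $Z_j$ is the polyhedron on which $\ell_w(U^\top x)\le0$ for all $w$ of level at most $j$. The point $x+U(I-A)^{-1}y^{(j)}$ belongs to $Z_j$, so
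$$
\operatorname{dist}(x,Z_j)\le\frac{\|y^{(j)}\|}{1-\eta}\le\frac{1+\eta}{b_j(1-\eta)}\,g_j(x). \tag{9}
$$
At $x=0$ we have $y_w=0$ below level $r$, and $\|y\|\le\eta$. So $0$ is feasible, and $Z_r$ contains a point $z$ with $\|z\|\le\rho:=\eta/(1-\eta)<1$. This gives $f^*=0$ and $d_r(0)\le1$.

It remains to pass from $Z_j$ to $Z_j\cap Q$. Let $x\in Q$, $\pi=\operatorname{Pr}_{Z_j}x$ and $d=\|x-\pi\|$. From $\langle x-\pi,z-\pi\rangle\le0$ we get $\|\pi\|^2\le\|x\|^2+2d\rho$, hence $\|\pi\|\le1+d\rho$.

If $\|\pi\|>1$, move from $\pi$ toward $z$ by the fraction $(\|\pi\|-1)/(\|\pi\|-\rho)$. The resulting point lies in $Z_j\cap Q$, and its distance from $\pi$ is at most $d\rho(1+\rho)/(1-\rho)\le2\eta d$. Therefore $d_j(x)\le(1+2\eta)d$. Since $(1+\eta)(1+2\eta)/(1-\eta)\le1+5\eta$, inequality (9) yields (2). ∎

Let $H_j^w$ be obtained from (7) by replacing $y_v$ with $0$ for all $v>w$. It depends only on $\xi_1,\dots,\xi_w$, and $H_j^w\le H_j$.

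**Lemma 3.** *Let $w\in\{1,\dots,S\}$, and suppose that $|\xi_v|<\varepsilon$ for all $v\ge w$.*

*(a) If $j\le r$ and $\ell_v(\xi)<2\varepsilon$ for all nodes $v$ of level below $j$, then $H_j=H_j^w$ in a neighborhood of $\xi$.*

*(b) Some node $v$ has $\ell_v(\xi)\ge2\varepsilon$.*

*Proof.* Suppose that $\ell_v<2\varepsilon$ on all levels below $j$, where for now $j\le r+1$. Let $s$ be the level of $w$, and let $w=w_s,w_{s+1},\dots,w_{r+1}=o$ be the path to the root. We first show that
$$
\xi_{w_i}<\theta_{w_i}\qquad\text{for }s\le i\le j. \tag{10}
$$
For $i=s$ this follows from $\xi_w<\varepsilon$. Suppose it holds for $v=w_i$ with $i<j$, and let $p=w_{i+1}$. By (6),
$$
a_v(\xi_p-\tau_v)=\ell_v+\xi_v<2\varepsilon+\theta_v\le a_v\gamma_p .
$$
Hence $\xi_p<\tau_v+\gamma_p\le\theta_p$, which proves (10). For $j=r+1$, (10) would give $1<1$. This proves (b).

The hypotheses of (a) define an open set, so it suffices to prove equality at $\xi$. Consider a node $v>w$ with parent $p$. If $p\ge w$, then (6) gives
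$$
\ell_v<a_v(\varepsilon-\gamma_p)+\varepsilon\le2\varepsilon-2\theta_v<0 .
$$
Otherwise, by the depth-first numbering, $v$ is a later sibling of some $w_i$.

Let $s\le i\le j$. Let $v$ be $w_i$ or one of its later siblings, and let $v'$ be the next sibling. Then $\xi_v<\theta_v$ and $|\xi_{v'}|<\varepsilon$, so
$$
\ell_{v'}=q_i(\ell_v+\xi_v-2\theta_v)-\xi_{v'}<q_i\ell_v-\theta_{v'}+\varepsilon\le q_i\ell_v-3\varepsilon. \tag{11}
$$
If $i<j$, then $\ell_v<2\varepsilon$, and (11) gives $y_{v'}=0$. Thus $y_v=0$ for every $v>w$ of level below $j$, and truncation does not change the first sum in (7).

If $j<s$, then also $y_v=0$ for every $v>w$ of level $j$, and we are done. If $j\ge s$, then any two consecutive nodes $v,v'$ of $V_j$ with $v\ge w_j$ satisfy $y_{v'}\le q_jy_v$. Indeed, either (11) applies or $y_{v'}=0$. Consequently
$$
y_{v'}^2+b_j^2y_v^2\le y_v^2 .
$$
The expression under the maximum in (7) therefore does not increase after $w_j$. The maximum is attained at a node numbered at most $w$, where truncation changes nothing. ∎

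Now let $U$ be uniformly random. Consider a method that makes $S-1$ calls, at $x_1,\dots,x_{S-1}$, and outputs $x_S\in Q$. In an auxiliary run, answer its $t$-th call using the functions $H_j^t$ in place of $H_j$.

In that run, $x_t$ depends only on the method's random seed and on $U_1,\dots,U_{t-1}$. Given these, each $U_v$ with $v\ge t$ is uniform on the unit sphere of a subspace of dimension greater than $n-S$. By (4), with probability at least $1-2S^2e^{-(n-S)\varepsilon^2/2}$,
$$
|\langle U_v,x_t\rangle|<\varepsilon\qquad\text{for all }t\le v\le S. \tag{12}
$$

The inequality $g_i(x)\le\varepsilon$ implies $\ell_v<2\varepsilon$ on level $i$. Under (12), Lemma 3(a) therefore shows that the true and truncated functions agree near $x_t$ for every $j\le\nu(x_t)$. By induction on $t$, the true run coincides with the auxiliary one. By Lemma 3(b), $x_S$ is not an $\varepsilon$-solution.

For large $n$, event (12) has probability greater than $1/2$. So the method fails with probability greater than $1/2$ for some $U$, and
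$$
\mathcal N(\varepsilon)\ge S. \tag{13}
$$

To count the nodes, let $\varepsilon\to0$ and choose $\eta=1/\Lambda$ and $K=\lfloor\max_jL_j\rfloor+1$. Put $\lambda_j'=-\ln q_j\ge\lambda_j$. The nodes of level $1$ correspond to the vectors $k\in\mathbb Z_+^r$ with
$$
\sum_j\lambda_j'k_j\le\Lambda':=\Lambda-\ln4-\sum_j\ln\frac{2(K+1)}{\eta b_j};
$$
the restriction $k_j\le K-1$ is automatic. The cubes $k+[0,1)^r$ cover the simplex $\{t\ge0:\sum\lambda_j't_j\le\Lambda'\}$. Hence
$$
S\ge\frac{(\Lambda')^r}{r!\,\lambda'_1\cdots\lambda'_r},\qquad\text{where }\ \Lambda'=\Lambda-O(\ln\Lambda),\quad \lambda_j'=\lambda_j+O(1/\Lambda).
$$
Together with Theorem 1, this proves the main result.

**Theorem 2.** *For fixed $m$ and $\alpha_1,\dots,\alpha_{m+1}$, as $\varepsilon\to0$,*
$$
\boxed{\ \mathcal N(\varepsilon)=\Big(1+O\Big(\frac{\ln\Lambda}{\Lambda}\Big)\Big)\frac{L_1L_2\cdots L_{m+1}}{(m+1)!}\ }
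$$
*and Algorithm 1 attains this value. The lower bound holds even if all functions are convex, $Q$ is a ball and $x_0$ is feasible.*

**Corollary 1.** *With one constraint, a method that evaluates the objective only at $\varepsilon$-feasible points needs $(1-o(1))L_1L_2/2$ calls in the worst case. No such method has a dimension-independent bound of order $\ln(1/\varepsilon)$.*

**Corollary 2.** *Let all $\alpha_j$ equal $\alpha$. There is $c=c(\alpha)\in(0,1)$ such that, for every $m$,*
$$
\mathcal N(\varepsilon)\ge2^{m+1}\qquad\text{whenever }\varepsilon\le c^{m+1}R/4 .
$$
*Thus $O(\Lambda)$ constraints can force $(R/\varepsilon)^{\Omega(1)}$ calls, whereas choosing the most violated function takes $O(\Lambda^2)$ function evaluations in total.*

*Proof.* Fix an admissible $\eta$, and take $K=2$ and $c=\eta b_1q_1/6$. Every threshold is at least $c^r$, so no node is deleted. Apply (13). ∎

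**Remark 2.** In problem (8), every minimizer of $f$ on $Q$ is feasible, and $f$ itself has a sharp minimum. If $f$ were available everywhere, the constraints could be ignored. The entire extra cost comes from the restriction on where functions are evaluated.

## 5. The exact initialization radius for problems with a weakly convex constraint

We now turn to the class studied in [3]. There is one constraint $g=g_1$, which is $\mu$-weakly convex with $\mu>0$, and $f$ is quasiconvex. Subgradients of $g$ satisfy [15]
$$
g(z)\ge g(x)+\langle\nabla g(x),z-x\rangle-\tfrac\mu2\|z-x\|^2. \tag{14}
$$
Write $\beta=\alpha_1$, $\alpha=\alpha_2$, $\delta(x)=d_1(x)$ and $d(x)=d_2(x)$, and assume $\alpha,\beta\le1/2$. Let $\mathcal N_\mu(\varepsilon)$ be the complexity of this class with the index oracle. Constants in this section depend only on $\alpha,\beta,\mu,R$, and we assume $\Lambda\ge1$.

With unrestricted evaluations, Theorem 2 of [3] gives linear convergence for $R<\alpha/\mu$. This is the radius found in [15] for problems without functional constraints. For the index oracle the critical radius turns out to be
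$$
R_*=\frac{2\alpha\beta}{\mu\sqrt{1-\alpha^2}} .
$$

**Theorem 3.** *(a) If $R<R_*$, then $\mathcal N_\mu(\varepsilon)=(1+o(1))L_1L_2/2$ as $\varepsilon\to0$.*

*(b) If $R>R_*$, there are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge2$, every method with success probability at least $1/2$ needs at least $\frac14e^{c^2(n-1)/2}-1$ calls in dimension $n$. This holds even if $f$ is convex and the solution is unique.*

We need two lemmas. By *restoration* we mean making nonproductive steps of Algorithm 1 until $g\le\varepsilon$.

**Lemma 4.** *There is a constant $C$ with the following property. If $y\in Q$ and $\delta(y)\le\beta/(2\mu)$, then restoration from $y$ takes at most $C+\lambda_1^{-1}\ln_+(\delta(y)/\varepsilon)$ steps. It ends at a point $x$ with*
$$
\|x-y\|\le C\delta(y),\qquad d(x)\le e^{C\delta(y)}d(y).
$$

*Proof.* Consider a step from a point $x$ with $\delta=\delta(x)\le\beta/(2\mu)$. We have $\beta\delta\le g(x)\le\delta$. Applying (14) at a nearest feasible point gives $\|\nabla g(x)\|\ge\beta/2$. Hence $\beta\delta\le h\le4\delta/\beta^2$, and the step has length at most $2\delta/\beta$.

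As in [3, 15], (14) gives, for every $z\in G_1$,
$$
\|x^+-z\|^2\le\|x-z\|^2-h\big(g(x)-\mu\|x-z\|^2\big). \tag{15}
$$
For a nearest $z$ this yields
$$
\delta(x^+)^2\le(1-\beta^2+\beta\mu\delta)\,\delta^2\le(1-\beta^2/2)\,\delta^2 .
$$
The successive distances $\delta_k$ thus decrease, and $\sum_k\delta_k\le4\delta(y)/\beta^2$. This bounds the displacement. Multiplying the factors $1-\beta^2+\beta\mu\delta_k$ gives $\delta_k=O(e^{-\lambda_1k}\delta(y))$, which bounds the number of steps. Finally, (15) with $z\in X_*$ gives $d(x^+)^2\le(1+\mu h)d(x)^2$, and the step sizes $h$ sum to $O(\delta(y))$. ∎

**Lemma 5.** *Fix $\sigma>0$. Given $y\in Q$ with $\delta(y)\le3\beta/(4\mu)$, one can find $x\in Q$ with $g(x)\le\varepsilon$ and $\|x-y\|\le\delta(y)+\sigma$ in $O_\sigma(\Lambda)$ calls.*

*Proof.* The function $P(x)=g(x)_++\frac\mu2\|x-y\|^2$ is convex. Put $\delta=\delta(y)$. For $x\in Q$ we have $\|x-y\|^2\ge\delta^2-2\delta\,\delta(x)$ and $\delta(x)\le g(x)_+/\beta$. Therefore
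$$
P(x)\ge\tfrac\mu2\delta^2+\tfrac14g(x)_+ .
$$
At a feasible point nearest to $y$, the value of $P$ is $\mu\delta^2/2$.

On the set $\{x\in Q:\|x-y\|\le\beta/\mu\}$, the oracle supplies subgradients of $P$ of norm at most $2$. The projected subgradient method [10] therefore finds $x'$ with $P(x')\le\mu\delta^2/2+\zeta$ in $O(\zeta^{-2})$ calls. Then $\delta(x')\le4\zeta/\beta$ and $\|x'-y\|^2\le\delta^2+2\zeta/\mu$. Choose $\zeta$ small in terms of $\sigma$, and run restoration from $x'$. Lemma 4 completes the proof. ∎

The next procedure takes its objective subgradients at nearly feasible points, but applies them to an iterate that may remain infeasible.

> **Algorithm 2.** Input: $y\in Q$, $D\ge d(y)$, $\sigma>0$. Repeat:
>
> 1. If $g(y)\ge\mu D^2/2+\sigma$, set $v=\nabla g(y)$ and go to step 4.
> 2. Compute $x$ from $y$ by Lemma 5, and put $\Delta=f(x)-f^*$. If $\Delta\le\varepsilon$, stop with the $\varepsilon$-solution $x$.
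> 3. Set $v=\nabla f(x)/\|\nabla f(x)\|$. If $\Delta<\|x-y\|+\sigma$, return $y'=\operatorname{Pr}_Q(x-\Delta v)$.
> 4. Replace $y$ by $\operatorname{Pr}_Q(y-\sigma v)$.

*Proof of Theorem 3(a).* The lower bound follows from Theorem 2, since convex functions are weakly convex.

For the upper bound, fix $\bar D>0$ with $\bar D\le\beta/(2\mu)$ and $C\bar D\le\lambda_2/2$, where $C$ is from Lemma 4. Suppose first that Algorithm 1 starts within distance $\bar D$ of $X_*$. Let $D_k$ be the distance to $X_*$ after $k$ productive steps. Lemmas 1 and 4 give
$$
D_{k+1}\le e^{-\lambda_2+CD_k}D_k .
$$
Hence $D_k\le e^{-\lambda_2k/2}\bar D$, the sum $\sum_k D_k$ is bounded, and so $D_k=O(e^{-\lambda_2k})$. There are at most $L_2+O(1)$ productive steps. The $k$-th restoration costs at most $(\Lambda-\lambda_2k)_+/\lambda_1+O(1)$ calls. The total is at most $L_1L_2/2+O(\Lambda)$.

It remains to reach distance $\bar D$ in $O(\Lambda)$ calls. Let $\bar D\le D\le R$, and run Algorithm 2 with
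$$
\sigma=\min\Big\{\frac{\beta^2}{12\mu},\ \frac{\alpha\beta\bar D}{4}\Big(1-\frac R{R_*}\Big)\Big\}.
$$
In step 2 we have $\delta(y)\le(\mu D^2/2+\sigma)/\beta$, so
$$
\frac{\mu\delta(y)}\beta\le\frac{2\alpha^2}{1-\alpha^2}+\frac1{12}\le\frac34 .
$$
Thus Lemma 5 applies.

Fix $z\in X_*$ within distance $D$ of the input point. Whenever step 4 is reached with $\|y-z\|\le D$, we have $\|v\|\le1$ and $\langle v,y-z\rangle\ge\sigma$. After step 1 this follows from (14). After step 3 it follows from Lemma 1, because $\langle v,y-z\rangle\ge\Delta-\|x-y\|$. So every update decreases $\|y-z\|^2$ by at least $\sigma^2$, and there are at most $D^2/\sigma^2$ updates.

When the procedure returns $y'$,
$$
\Delta<\delta(y)+2\sigma\le\frac{\mu D^2}{2\beta}+\frac{2\sigma}\beta .
$$
Also $\Delta>\varepsilon\ge g(x)$, so $d(x)\le\Delta/\alpha$. By (3),
$$
d(y')\le\frac{\sqrt{1-\alpha^2}}{\alpha}\,\Delta\le\frac{D^2}{R_*}+\frac{2\sigma}{\alpha\beta}\le\frac12\Big(1+\frac R{R_*}\Big)D .
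$$
Starting with $D=R$, a bounded number of runs therefore finds an $\varepsilon$-solution or reaches distance $\bar D$. Each run costs $O(\Lambda)$ calls. ∎

*Proof of Theorem 3(b).* Since $\mu R_*\le1/\sqrt3$, we may decrease $R$ so that $R>R_*$ and $\mu R\le3/4$. Write $x=(t,z)\in\mathbb R\times\mathbb R^{n-1}$, and take $Q=\mathbb R^n$ and $x_0=0$. For a unit vector $u\in\mathbb R^{n-1}$ and a small $c>0$, put $x_*=(0,Ru)$ and
$$
\psi(z)=\frac{\langle u,z\rangle-c\|z\|-cR}{1+c},\qquad
\varphi(s)=\mu\int_0^s\min\{\omega_+,R\}\,d\omega,\qquad
t_0=\frac{\varphi(\psi(Ru))}\beta .
$$
Let $W$ be the convex hull of the point $Ru$ and the ball $\{\|z\|\le2cR\}$. Define
$$
g(x)=\beta(t_0-t)-\varphi(\psi(z)),\qquad
f(x)=\max\Big\{\sqrt{t^2+\operatorname{dist}(z,W)^2},\ \alpha\|x-x_*\|\Big\}.
$$

We first check that this problem belongs to the class. The function $\psi$ is concave and $1$-Lipschitz, while $\varphi'$ is nonnegative and $\mu$-Lipschitz. For a supergradient $\psi'(z)$ it follows that
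$$
\varphi(\psi(z'))\le\varphi(\psi(z))+\varphi'(\psi(z))\langle\psi'(z),z'-z\rangle+\tfrac\mu2\|z'-z\|^2 .
$$
So $g$ is $\mu$-weakly convex. Its Lipschitz constant is at most $\sqrt{\beta^2+\mu^2R^2}<1$. Increasing $t$ by $g(x)_+/\beta$ makes $x$ feasible, which gives (2) for $j=1$. The function $f$ is convex and $1$-Lipschitz, with $f(x_*)=g(x_*)=0$ and $f(x)\ge\alpha\|x-x_*\|$. Thus $X_*=\{x_*\}$, and (2) holds for $j=2$.

Call $x$ *uninformative* if $|\langle u,z\rangle|\le c\|z\|$. In a neighborhood of such a point,
$$
g(x)=\beta(t_0-t),\qquad \operatorname{dist}(z,W)=s(z):=(\|z\|-2cR)_+ .
$$
The first identity holds because $\psi<0$ there. The second is clear near $z=0$. Near $z\ne0$ we have $\langle u,z\rangle\le2c\|z\|$, so $W$ lies in the half-space $\{z':\langle z/\|z\|,z'\rangle\le2cR\}$, and the identity follows.

At an uninformative point, using $\alpha\le1/2$,
$$
\alpha^2\|x-x_*\|^2\le\alpha^2\big(t^2+R^2+(s(z)+3cR)^2\big)\le\alpha^2(t^2+R^2)+s(z)^2+5c^2R^2 .
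$$
The first term in the definition of $f$ is therefore strictly the larger one whenever
$$
(1-\alpha^2)t^2>(\alpha^2+5c^2)R^2. \tag{16}
$$

The oracle reveals $f$ only if $g(x)\le\varepsilon$, that is, only if $t\ge t_0-\varepsilon/\beta$. As $c,\varepsilon\to0$, this bound tends to $\mu R^2/(2\beta)$. The inequality
$$
(1-\alpha^2)\Big(\frac{\mu R^2}{2\beta}\Big)^2>\alpha^2R^2
$$
is exactly $R>R_*$. So for small $c$ and $\varepsilon_0$, every $\varepsilon$-feasible uninformative point satisfies (16) and has $f(x)\ge t>\varepsilon$.

Thus no uninformative point is an $\varepsilon$-solution. At such points the oracle, returning least-norm subgradients, answers as it would for the constraint $\beta(t_0-t)$ and the objective $\sqrt{t^2+s(z)^2}$. These do not depend on $u$.

Run a method with $T$ calls on these two functions, and draw $u$ uniformly and independently. By (4), all the queries and the output are uninformative except with probability at most $2(T+1)e^{-c^2(n-1)/2}$. When they are, the true run is the same and fails. Success probability $1/2$ therefore requires $T+1\ge\frac14e^{c^2(n-1)/2}$. ∎

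**Corollary 3.** *If $\beta\le2/5$, the interval $R_*<R<\alpha/\mu$ is nonempty. For $R$ in this interval, the second algorithm of [3] converges linearly at a rate independent of $n$. For small $\varepsilon$, every method that evaluates the objective only at $\varepsilon$-feasible points needs $e^{\Omega(n)}$ calls.*

## 6. Conclusion

Under a nested sharp minimum, the two switching rules of [3] have different worst-case complexity. Comparing all residuals takes about $L_{m+1}$ steps. Stopping at the first violated constraint multiplies this by $L_1\cdots L_m/(m+1)!$. The loss is due to the missing information, and the switching scheme with a Polyak-type step is asymptotically optimal for the information it receives. With a weakly convex constraint, the same restriction makes $2\alpha\beta/(\mu\sqrt{1-\alpha^2})$ the critical initial distance.

The upper bounds use the exact value $f^*$. The lower bounds hold even when $f^*$ is known, so they also apply with the inexact values considered in [3]. They concern worst cases in high dimension and do not conflict with the experiments reported there. The complexity in fixed dimension is not determined here, nor are the cases $R=R_*$ and $\max\{\alpha,\beta\}>1/2$ of Theorem 3.

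## References

1. B. T. Polyak. A general method for solving extremal problems. *Dokl. Akad. Nauk SSSR* 174 (1967).
2. B. T. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9 (1969).
3. S. M. Puchinin, E. R. Korolkov, F. S. Stonyakin, M. S. Alkousa, A. A. Vyguzov. Subgradient methods with variants of Polyak step-size for quasi-convex optimization with inequality constraints for analogues of sharp minima. arXiv:2312.07465.
4. Q. Lin, R. Ma, S. Nadarajah, N. Soheili. A parameter-free and projection-free restarting level set method for adaptive constrained convex optimization under the error bound condition. arXiv:2010.15267.
5. R. G. Strongin, Ya. D. Sergeyev. *Global Optimization with Non-Convex Constraints.* Kluwer, 2000.
6. A. L. Wang. Optimal subgradient methods for Lipschitz convex optimization with error bounds. arXiv:2512.13863.
7. N. Devanathan, S. Boyd. Polyak minorant method for convex optimization. arXiv:2310.07922.
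8. Q. Deng, G. Lan, Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319.
9. D. Dadush, C. Hojny, S. Huiberts, S. Weltge. A simple method for convex optimization in the oracle model. arXiv:2011.08557.
10. A. S. Nemirovski, D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
11. B. Woodworth, N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594.
12. H. Li, Y. Tian, J. Zhang, A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. *NeurIPS*, 2021.
13. D. Aussel. Subdifferential properties of quasiconvex and pseudoconvex functions: unified approach. *J. Optim. Theory Appl.* 97 (1998).
14. K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.
15. D. Davis, D. Drusvyatskiy, K. J. MacPhee, C. Paquette. Subgradient methods for sharp weakly convex functions. arXiv:1803.02461.
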